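# Feasible alphabets for communicating the sum of sources without a common clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study acyclic unit-capacity networks whose terminals must recover the sum of independent uniform sources over a finite field. The codes are *time-invariant*: they may be nonlinear, have unbounded memory and use independent private clocks, but the nodes share no time origin. A field is *feasible* if such codes reach arbitrarily small symbol error probability.

We construct a sum-network that is scalar linear solvable over every finite field except $F_2$, while every time-invariant code over $F_2$ has error probability above $10^{-4}$. More generally, for each finite system of integer polynomial equations we construct a nine-source sum-network for which $F_{p^k}$ is feasible exactly when the system has a solution in $k\times k$ matrices over the rational function field $F_p(D)$. This determines all possible sets of feasible fields whose exceptions lie in finitely many characteristics. Feasibility is also shown not to be preserved by reversing the network. The lower bounds use a polynomial Freiman–Ruzsa theorem for stationary processes, which we deduce from the theorem of Gowers, Green, Manners and Tao.

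## I. Introduction

In a sum-network, each terminal has to recover the sum of all the source symbols. Ramamoorthy [1] showed that with two sources or two terminals, connecting each source to each terminal is enough. In larger networks the alphabet field matters. Every finite set of primes is the set of characteristics over which some sum-network is linearly solvable [2], and Rai and Dey [3] proved the same for co-finite sets. They also found a network $G_1$ that is scalar linear solvable over every finite field but $F_2$, and showed that reversal preserves linear solvability.

In [4], building on Dougherty, Freiling and Zeger [5], they encoded any system of integer polynomial equations in the scalar linear solvability of a sum-network. Other work classified the networks with three sources and three terminals [6], and showed that the capacity can depend on the characteristic [7].

Dependence on the order of the field is more fragile than dependence on its characteristic. A code over $F_{p^k}$ is a code of block length $k$ over $F_p$, and the two fields give the same capacity under block coding. To our knowledge, the known results in which the order matters for a sum-network either fix the block length or admit only linear codes. We ask how large a class of codes such a result can cover.

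A block code requires the nodes to agree on where the blocks begin. We remove this agreement, and allow nonlinear operations, unlimited memory and a small error probability. Such a restriction costs nothing in point-to-point source coding [8] or in Slepian–Wolf coding [9], while on multiple-access channels it removes time sharing [10]. The network $G_1$ is no obstacle to these codes, since $F_2$ turns out to be feasible for it. Our results are as follows.

- There is a sum-network with the same scalar linear solvability over finite fields as $G_1$, for which every time-invariant code over $F_2$ has error probability above $10^{-4}$. This holds even if each link may carry $1.0007$ bits per unit time. With a common clock, block length two gives zero error (Theorem 7).

- Every finite system of integer polynomial equations has a nine-source sum-network for which $F_{p^k}$ is feasible if and only if the system is solvable in $k\times k$ matrices over $F_p(D)$. When the field is not feasible, the error is bounded below by a positive constant depending only on the field (Theorem 6).

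- Consider a set of prime powers that omits powers of only finitely many primes. It is the set of feasible orders of some sum-network if and only if it contains $p^{a+b}$ whenever it contains $p^a$ and $p^b$ (Theorem 8).

- The field $F_2$ can be feasible for the reverse of a sum-network without being feasible for the network itself (Theorem 10).

The main tool is Lemma 2, which says that a stationary process with small entropic doubling is close to a convolutional code. Entropy growth under convolution of invariant measures on the circle was studied by Lindenstrauss, Meiri and Peres [11]. Our proof combines the polynomial Freiman–Ruzsa theorem [12], [13] with the standard device of taking the largest minimizer of a submodular function [14]. See [15] for related results on almost invariant subspaces. The network constructions borrow the use of one linear map at two encoders from Körner and Marton [16], and an auxiliary source from [4].

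Section II fixes the model. Section III contains the constructions and lower bounds, Section IV treats reversal, and Section V lists what remains open.

## II. System model

A network is a finite directed acyclic graph with sources $s_1,\dots,s_m$ and some terminals. The sources are exactly the nodes without incoming edges, and terminals have no outgoing edges. The set of edges entering a node $v$ is $In(v)$. Source $s_i$ generates $X_i$, and we write $S_I=\sum_{i\in I}X_i$. In a *partial-sum network*, each terminal $t$ demands $S_{I(t)}$ for a given nonempty set $I(t)$. In a *sum-network*, every terminal demands the sum $S$ of all sources.

Let $F$ be any field and let $X_i\in F^N$. Regard row vectors in $F^{mN}$ as linear forms in the source symbols, and let $\langle X_i\rangle$ and $\langle S_I\rangle$ be the spans of the $N$ components of $X_i$ and of $S_I$. The network is *$N$-length vector linear solvable* over $F$ if there are subspaces $W_e\subseteq F^{mN}$ of dimension at most $N$ such that

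$$
\begin{aligned}
W_e&\subseteq\langle X_i\rangle &&\text{if } tail(e)=s_i,\\
W_e&\subseteq\textstyle\sum_{e'\in In(tail(e))}W_{e'} &&\text{for all other edges } e,\\
\langle S_{I(t)}\rangle&\subseteq\textstyle\sum_{e\in In(t)}W_e &&\text{for all terminals } t.
\end{aligned}\tag{1}
$$

Choosing $N$ spanning forms for each $W_e$ gives the usual $N\times N$ local coding matrices. The case $N=1$ is scalar linear solvability. By enlarging the spaces in topological order, we may always assume $\dim W_e=N$.

We now define time-invariant codes for a sum-network over $F_q$, where $q=p^k$. The additive group of $F_q$ is identified with $F_p^k$, and logarithms are to base $p$. Each source generates a two-sided sequence $(X_i(n))_{n\in\mathbb Z}$, and all source symbols are independent and uniform. Each node $v$ may hold a finite-valued stationary process $\Omega_v$, called its *clock*. The clocks are independent of each other and of the sources.

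In a *time-invariant code*, each edge leaving $v$ carries a finite-valued process. This process is a measurable, shift-commuting function of $\Omega_v$ and of the entire processes received or generated at $v$. Each terminal $t$ forms an estimate $R_t$ of $S$ in the same way. Periodic clocks with independent uniform phases give block codes without frame synchronization as a special case. A *sliding-block code* is a time-invariant code with $F_q$-valued edges and no clocks, in which each output symbol depends on a fixed finite window of the inputs.

Let $h$ denote entropy rate. For $0\le\epsilon\le 1/2$ and $\gamma\ge0$, an *$(\epsilon,\gamma)$-code* is a time-invariant code in which

- $\Pr(R_t(0)\ne S(0))\le\epsilon$ for every terminal $t$, and
- every edge process has entropy rate at most $k+\gamma$.

We call $F_q$, or $q$, *feasible* if for every $\epsilon>0$ there is an $(\epsilon,0)$-code with $F_q$-valued edges.

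For jointly stationary finite-valued processes, Pinsker's formula [17] gives

$$
h(X|Y):=h(X,Y)-h(Y)=\lim_{n\to\infty}\tfrac1n H(X(1),\dots,X(n)\mid Y),
$$

where the conditioning is on the whole process $Y$. Entropy rates obey the usual Shannon inequalities, and $h(X|Y)=0$ if $X$ is a function of $Y$. By Fano's inequality, an $(\epsilon,\gamma)$-code satisfies

$$
h(S|R_t)\le\eta_q(\epsilon):=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)+\epsilon\log(q-1).\tag{2}
$$

Let $D$ be the unit delay and $\Lambda=F_p[D,D^{-1}]$. Matrices over $\Lambda$ act on two-sided sequences as filters with finite impulse response. Their ranks and row spaces are taken over $F_p(D)$.

Finally, let $A,B$ be random variables in a finite vector space over $F_p$, with independent copies $\tilde A,\tilde B$. Their Ruzsa distance is

$$
d[A;B]=H(\tilde A-\tilde B)-\tfrac12H(A)-\tfrac12H(B).
$$

It satisfies the triangle inequality. The entropic polynomial Freiman–Ruzsa theorem gives a constant $C_p$, depending only on $p$, such that for all $A,B$ there is a subspace $K$ with

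$$
d[B;U_K]\le C_p\,d[A;B],\tag{3}
$$

where $U_K$ is uniform on $K$. One may take $C_2=6$ [12, Theorem 1.8] and $C_p=O(p^3)$ [13, Theorem 1.3].

## III. Results

We first show that a convolutional solution can be used without a common clock. A recursive filter needs a starting time, so we move all recursion to the sources, where it can be restarted independently. Restarting at markers is a classical device in sliding-block coding; compare [8].

**Lemma 1.** *If a sum-network is $k$-length vector linear solvable over $F_p(D)$, then it has sliding-block codes over $F_{p^k}$ with arbitrarily small error probability.*

*Proof:* Let $g\in F_p[D]$ be a common denominator of all the local coding and decoding matrices. Number the edges $1,\dots,c$ in topological order. Give the source inputs the number $0$ and the terminal outputs the number $c+1$. Multiply each local matrix leading from number $i$ to number $j$ by $g^{j-i}$. All matrices become polynomial, and every source-to-terminal path gain is multiplied by $g^{c+1}$.

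Write $g^{c+1}$ as a power of $D$ times a polynomial $a(D)$ with $a(0)\neq0$. The terminals can undo the power of $D$. Thus, if the sources feed in any sequences $\tilde X_i$, every terminal obtains $\sum_i a(D)\tilde X_i$.

Let $1/a=\sum_{j\ge0}b_jD^j$ as a power series, and fix positive integers $\ell,\ell'$. Call $\tau$ a *marker* of $X_i$ if $X_i(\tau-\ell+1)=\dots=X_i(\tau)=0$. Let $\tau(n)$ be the last marker not later than $n$. Source $s_i$ feeds in

$$
\tilde X_i(n)=\sum_{j=\tau(n)}^{n}b_{n-j}X_i(j)\quad\text{if }n-\tau(n)\le\ell',
$$

and $\tilde X_i(n)=0$ otherwise. This rule commutes with the shift and has a finite window.

If $\deg a\le n-\tau(n)\le\ell'$, then the times $n-\deg a,\dots,n$ have the same last marker, and so $(a(D)\tilde X_i)(n)=X_i(n)$. The error probability at a terminal is therefore at most

$$
m\left(q^{-\ell}\deg a+(1-q^{-\ell})^{\lfloor\ell'/\ell\rfloor}\right).
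$$

Choosing first $\ell$ and then $\ell'$ large makes this as small as desired. ∎

The network $G_1$ of [3] has sources $X,Z,W$ and one middle edge for each pair of sources. Each terminal hears two of the middle edges. Over $F_2(D)$, let these edges carry

$$
Z+DW,\qquad X+(1+D)W,\qquad DX+(1+D)Z.
$$

Their pairwise sums are $S$, $DS$ and $(1+D)S$. By Lemma 1, $F_2$ is feasible for $G_1$.

For a lower bound we must go the other way, and extract a convolutional code from an arbitrary time-invariant code. The next lemma produces its parity-check matrix.

**Lemma 2.** *Let $V,V'$ be $F_p^r$-valued processes and $Z,Z'$ finite-valued processes. Suppose that the pairs $(V,Z)$ and $(V',Z')$ are stationary and independent of each other. Put*

$$
\delta=h(V+V'|Z,Z')-\tfrac12h(V|Z)-\tfrac12h(V'|Z').
$$

*Then for some $0\le\rho\le r$ there is a $\rho\times r$ matrix $P$ over $\Lambda$, of rank $\rho$, such that*

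$$
2h(PV|Z)+r-\rho-h(V|Z)\le2(C_p+1)\delta.\tag{4}
$$

*Proof:* A row vector $\lambda=\sum_j\lambda_jD^j\in\Lambda^r$ defines the random variable $(\lambda V)(0)=\sum_j\lambda_jV(-j)$. For a finite-dimensional $F_p$-subspace $L\subseteq\Lambda^r$, let $H(L|Z)$ be the joint entropy of these variables for $\lambda\in L$, given the whole process $Z$. Define

$$
\phi(L)=2H(L|Z)-\dim L.
$$

For a finite interval $J\subset\mathbb Z$, let $\Lambda_J^r$ consist of the vectors whose exponents lie in $J$. Put $J_n=\{0,\dots,n-1\}$.

*Step 1: a subspace for each window.* Let $A=(V(0),\dots,V(1-n))$, and let $A_z$ have the law of $A$ given $Z=z$. Define $A'$ and $A'_{z'}$ likewise. By independence,

$$
\delta_n:=\mathbb E_{z,z'}\,d[A_z;-A'_{z'}]
=H(A+A'|Z,Z')-\tfrac12H(A|Z)-\tfrac12H(A'|Z')=n\delta+o(n).
$$

Choose $z'$ so that $B=-A'_{z'}$ satisfies $\mathbb E_z\,d[A_z;B]\le\delta_n$. Some $z$ then has $d[A_z;B]\le\delta_n$, so (3) gives a subspace $K\subseteq F_p^{rn}$ with $d[B;U_K]\le C_p\delta_n$. The triangle inequality yields

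$$
\mathbb E_z\,d[A_z;U_K]\le(C_p+1)\delta_n.
$$

Let $L\subseteq\Lambda^r_{J_n}$ be the space of forms vanishing on $K$. We have $H(A_z-U_K)=H(A_z\bmod K)+\dim K$ and $\dim K=rn-\dim L$. The last inequality therefore becomes

$$
\phi(L)\le H(A|Z)-rn+2(C_p+1)\delta_n.\tag{5}
$$

*Step 2: making the subspaces compatible.* Entropy is submodular and dimension is modular, so

$$
\phi(L_1+L_2)+\phi(L_1\cap L_2)\le\phi(L_1)+\phi(L_2).\tag{6}
$$

Stationarity gives $\phi(DL_1)=\phi(L_1)$. Among the subspaces of $\Lambda^r_J$ that minimize $\phi$, let $L_J$ be one of largest dimension.

Suppose that $J\subseteq J'$ and that $L_1$ is any minimizer for $J$. Then $\phi(L_1\cap L_{J'})\ge\phi(L_1)$, and (6) gives $\phi(L_1+L_{J'})\le\phi(L_{J'})$. The choice of $L_{J'}$ forces $L_1\subseteq L_{J'}$. Thus $L_J$ increases with $J$. Taking $J'=J$ shows that $L_J$ is unique, and hence $L_{J+1}=DL_J$.

It follows that $M=\bigcup_JL_J$ is a subspace with $DM=M$, that is, a $\Lambda$-submodule of $\Lambda^r$. Since $\Lambda$ is a principal ideal domain, $M$ is free of some rank $\rho\le r$. Let the rows of $P$ be a basis of $M$.

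*Step 3: passing to rates.* The rows of $P$ lie in $L_{[-b,b]}$ for some $b$. Their multiples by $D^j$ lie in $L_{J_n}$ whenever $b\le j<n-b$. Hence

$$
H(L_{J_n}|Z)\ge n\,h(PV|Z)-o(n).
$$

Choose $\rho$ columns of $P$ with nonzero determinant. Projection onto these columns is injective on $M$ and maps $L_{J_n}$ into $\Lambda^\rho_{J_n}$, so $\dim L_{J_n}\le\rho n$. With $L$ as in Step 1, we get

$$
2n\,h(PV|Z)-\rho n-o(n)\le\phi(L_{J_n})\le\phi(L).
$$

Combining this with (5), dividing by $n$ and letting $n\to\infty$ gives (4). ∎

We will apply the lemma when $V$ is i.i.d. uniform on $F_p^r$. In that case every matrix $P$ over $\Lambda$ satisfies

$$
h(PV)=\operatorname{rank}P.\tag{7}
$$

Indeed, the entropy of $n$ consecutive samples of $PV$ is the $F_p$-dimension of the span of the rows of $P,DP,\dots,D^{n-1}P$. Independent rows show that it is at least $n\operatorname{rank}P$. Projection onto a maximal independent set of columns shows that it is at most $n\operatorname{rank}P+O(1)$. Consequently $h(PV|QV)$ is an integer, and

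$$
h(PV|QV)<1\ \Longrightarrow\ \text{the row space of }P\text{ lies in that of }Q.\tag{8}
$$

We next build a network that enforces the hypothesis of Lemma 2 on each edge of a given network. A *relay* on a set of sources is a new edge between two new nodes, whose tail has an edge from each of these sources. A terminal *receives* the relay if it has an edge from the relay's head.

Let $\mathcal N$ be a partial-sum network with $m$ sources. The sum-network $\widehat{\mathcal N}$ is obtained in three stages.

1. Take two disjoint copies of $\mathcal N$, with sources $s_1,\dots,s_m$ and $s_{m+1},\dots,s_{2m}$. Subdivide each edge $e$ by a node $w_e$ in the first copy and by a node $w'_e$ in the second.

2. For each edge $e$ of $\mathcal N$, add $m-1$ relays on $\{s_1,\dots,s_{2m}\}$ and terminals $t_{e,1},\dots,t_{e,m}$. Each of these terminals receives the $m-1$ relays and has edges from $w_e$ and $w'_e$. Put $I(t_{e,i})=\{i,m+i\}$. Call the resulting partial-sum network $\mathcal N_2$.

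3. Add a source $s_0$. For each set $I$ demanded in $\mathcal N_2$, add a relay $e_I$ on $\{s_j:0\le j\le2m,\ j\notin I\}$. It is received by every terminal $t$ with $I(t)=I$. It is also received by a new terminal $t_I$, which has an edge from each $s_i$ with $i\in I$.

All terminals of $\widehat{\mathcal N}$ demand $S=X_0+\dots+X_{2m}$. We write

$$
V=(X_1,\dots,X_m),\qquad V'=(X_{m+1},\dots,X_{2m}),\qquad T_I=S-S_I.
$$

**Lemma 3.** *For every field $F$ and every $N$, the network $\widehat{\mathcal N}$ is $N$-length vector linear solvable over $F$ if and only if $\mathcal N$ is.*

*Proof:* Take a solution of $\mathcal N$ in which edge $e$ carries $G_eV$, with $G_e$ of rank $N$. Use it in both copies. Complete $G_e$ to an invertible matrix by a matrix $G_e^*$ with $(m-1)N$ rows, and send $G_e^*(V+V')$ on the $m-1$ relays belonging to $e$. The terminals $t_{e,i}$ also know $G_eV+G_eV'$, so they recover $V+V'$. This solves $\mathcal N_2$. Sending $T_I$ on $e_I$ then solves $\widehat{\mathcal N}$.

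Conversely, take a solution of $\widehat{\mathcal N}$. Setting $X_i=0$ for $i\in I$ at the terminal $t_I$ shows that $T_I$ is a linear function of the message on $e_I$. As $T_I$ has rank $N$, that message is an invertible matrix times $T_I$. A terminal of the first copy with $I(t)=I$ therefore computes $S=\Phi+GT_I$, where $G$ is a matrix and $\Phi$ is a linear function of its inputs from the first copy. The coefficient of $X_0$ shows that $G$ is the identity. Thus $\Phi=S_I$, and the first copy solves $\mathcal N$. ∎

**Lemma 4.** *Let $\nu$ be the largest in-degree in $\mathcal N$, and let $q=p^k$. Suppose that $\widehat{\mathcal N}$ has an $(\epsilon,\gamma)$-code over $F_q$ with*

$$
4m(\nu+1)(C_p+1)\,(\gamma+\eta_q(\epsilon))<1.\tag{9}
$$

*Then $\mathcal N$ is $k$-length vector linear solvable over $F_p(D)$.*

*Proof:* Write $\eta=\eta_q(\epsilon)$. Let $\Omega$ be the collection of all clocks, and let $\bar h$ denote entropy rate with $\Omega$ added to the conditioning. Since $V$ is independent of $\Omega$, statements (7) and (8) also hold for $\bar h$.

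*Step 1: the partial sums are nearly recoverable.* Let $Y_I$ be the process on $e_I$. Applying (2) at $t_I$ gives

$$
\bar h\big(T_I\mid Y_I,(X_i)_{i\in I}\big)\le\eta.
$$

The sources in $I$ are independent of $(T_I,Y_I,\Omega)$, so $\bar h(T_I|Y_I)\le\eta$. Since $\bar h(T_I)=k$,

$$
\bar h(Y_I|T_I)=\bar h(Y_I)+\bar h(T_I|Y_I)-k\le\gamma+\eta.
$$

Let $t$ be a terminal of $\mathcal N_2$ with $I(t)=I$, and let $\Psi_t$ consist of its inputs within $\mathcal N_2$. Then

$$
\bar h(S_I|\Psi_t,T_I)=\bar h(S|\Psi_t,T_I)\le\bar h(Y_I|T_I)+\bar h(S|\Psi_t,Y_I)\le\gamma+2\eta.
$$

The sum $T_I$ contains $X_0$, so it is independent of $(V,V',\Omega)$. This triple determines $S_I$ and $\Psi_t$. Therefore

$$
\bar h(S_{I(t)}|\Psi_t)\le\gamma+2\eta.\tag{10}
$$

*Step 2: each edge is nearly convolutional.* Fix an edge $e$ of $\mathcal N$. Let $Y_e$ and $Y'_e$ be the processes entering $w_e$ and $w'_e$. The inputs of $t_{e,i}$ within $\mathcal N_2$ are functions of $Y_e$, $Y'_e$, $\Omega$ and the processes on the $m-1$ relays belonging to $e$. Applying (10) to $t_{e,1},\dots,t_{e,m}$ gives

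$$
\bar h(V+V'|Y_e,Y'_e)\le(m-1)(k+\gamma)+m(\gamma+2\eta).\tag{11}
$$

Since $Y_e$ is a function of $(V,\Omega)$,

$$
\bar h(V|Y_e)=mk-\bar h(Y_e)\ge(m-1)k-\gamma,\tag{12}
$$

and the same lower bound holds for $\bar h(V'|Y'_e)$.

Let $Z$ consist of $Y_e$ and the clocks of the first copy. Let $Z'$ consist of $Y'_e$ and all the other clocks. The pairs $(V,Z)$ and $(V',Z')$ are independent. This is where the absence of a common clock is used.

By (11) and (12), Lemma 2 applies with $r=mk$ and $\delta\le2m(\gamma+\eta)$. Let $P_e$ be the resulting matrix, and put

$$
\Delta=4m(C_p+1)(\gamma+\eta).
$$

By (7) and (12), the left side of (4) equals $2\bar h(P_eV|Y_e)+\bar h(Y_e)-\bar h(P_eV)$. The chain rule turns (4) into

$$
\bar h(P_eV|Y_e)+\bar h(Y_e|P_eV)\le\Delta.\tag{13}
$$

*Step 3: rounding to an exact solution.* Let $W_e$ be the row space of $P_e$ over $F_p(D)$. We verify (1), using $\gamma+2\eta\le\Delta$ and the hypothesis $(\nu+1)\Delta<1$.

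By (7) and (13), $\dim W_e\le k+\gamma+\Delta<k+1$. Hence $\dim W_e\le k$.

If $tail(e)=s_i$, then $Y_e$ is a function of $(X_i,\Omega)$. So $\bar h(P_eV|X_i)\le\Delta<1$.

If $v=tail(e)$ is not a source, then $Y_e$ is a function of $\Omega$ and the $Y_{e'}$ with $e'\in In(v)$. So

$$
\bar h\big(P_eV\mid(P_{e'}V)_{e'\in In(v)}\big)
\le\bar h(P_eV|Y_e)+\sum_{e'\in In(v)}\bar h(Y_{e'}|P_{e'}V)\le(\nu+1)\Delta<1.
$$

For a terminal $t$ of the first copy, (10) and (13) give

$$
\bar h\big(S_{I(t)}\mid(P_eV)_{e\in In(t)}\big)\le\gamma+2\eta+\nu\Delta<1.
$$

In all three cases, (8) gives the inclusion required in (1). ∎

It remains to choose $\mathcal N$. By a *polynomial system* we mean a finite system of polynomial equations with integer coefficients in noncommuting unknowns. The next lemma is a von Staudt construction of the kind used in [5] and, for matrices, in [18]. We include a proof because we need arbitrary fields and fixed values of $m$ and $\nu$.

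**Lemma 5.** *Every polynomial system $\Sigma$ has a partial-sum network with four sources and in-degrees at most three, with the following property. For every field $F$ and every $N$, the network is $N$-length vector linear solvable over $F$ if and only if $\Sigma$ has a solution in $N\times N$ matrices over $F$.*

*Proof:* Introduce an unknown $u$ with the equation $u=1$, and further unknowns for intermediate expressions. We may then assume that every other equation has the form $z=xy$, or the form $x_1+\dots+x_s=0$ with $1\le s\le3$. Add the equations $x=ux$ and $x=xu$ for every unknown $x$.

For each unknown $x$ and each ordered pair of distinct indices $i,j\in\{1,2,3,4\}$, create a relay $(x,i,j)$ on $\{s_i,s_j\}$. Add the following terminals.

- (a) For each relay $(x,i,j)$, one that receives it, has an edge from $s_j$, and demands $X_i$.
- (b) For each relay $(u,i,j)$, one that receives it and demands $X_i+X_j$.
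- (c) For each equation $z=xy$ and each ordering $(i,j,l,i')$ of $1,2,3,4$, one that receives $(x,i,j)$, $(y,j,l)$ and $(z,i',l)$, and demands $X_i+X_{i'}$.
- (d) For each equation $x_1+\dots+x_s=0$, one that receives $(x_i,i,4)$ for $i=1,\dots,s$, and demands $X_1+\dots+X_s$.

The terminals (a) can decode exactly when each relay $(x,i,j)$ carries an invertible matrix times $X_i+A_x^{ij}X_j$, for some matrix $A_x^{ij}$. We may drop the invertible factor. Comparing coefficients, the terminals (b), (c) and (d) can then decode exactly when, respectively,

$$
A_u^{ij}=\mathrm{Id},\qquad A_z^{i'l}=A_x^{ij}A_y^{jl},\qquad\sum_{i=1}^sA_{x_i}^{i4}=0.\tag{14}
$$

In (c), for instance, the three decoding matrices must be $\mathrm{Id}$, $-A_x^{ij}$ and $\mathrm{Id}$, and the condition says that $X_l$ cancels.

A solution of $\Sigma$, used for all pairs $(i,j)$, satisfies (14). Conversely, assume (14). The equation $x=ux$ gives $A_x^{i'l}=A_x^{jl}$, so the matrix does not depend on its first index. The equation $x=xu$ gives $A_x^{i'l}=A_x^{ij}$, so it does not depend on its second index either. These common values solve $\Sigma$. ∎

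**Theorem 6.** *For every polynomial system $\Sigma$ there is a sum-network with nine sources that has the following properties.*

*(i) For every field $F$ and every $N$, it is $N$-length vector linear solvable over $F$ if and only if $\Sigma$ has a solution in $N\times N$ matrices over $F$.*

*(ii) If $\Sigma$ has a solution in $k\times k$ matrices over $F_p(D)$, then $q=p^k$ is feasible, even with sliding-block codes.*

*(iii) If $\Sigma$ has no such solution, then $q$ is not feasible, and every $(\epsilon,\gamma)$-code over $F_q$ satisfies*

$$
\gamma+\eta_q(\epsilon)\ge\frac1{64(C_p+1)}.\tag{15}
$$

*Proof:* Take $\widehat{\mathcal N}$ for the network $\mathcal N$ of Lemma 5. Lemma 3 gives (i). Part (i) over $F_p(D)$ and Lemma 1 give (ii). Lemma 4 with $m=4$ and $\nu\le3$ gives (15). Since $\eta_q(\epsilon)\to0$ as $\epsilon\to0$, this bound rules out feasibility. ∎

We can now strengthen the example $G_1$.

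**Theorem 7.** *There is a nine-source sum-network $\mathcal G$ that is scalar linear solvable over every finite field except $F_2$, and $N$-length vector linear solvable over $F_2$ for every $N\ge2$. In every time-invariant code for $\mathcal G$ over $F_2$ whose edges have entropy rate at most $1.0007$ bits, some terminal has error probability above $10^{-4}$.*

*Proof:* Apply Theorem 6 to the equation

$$
y^2+y=x^3+x+1.\tag{16}
$$

Over $F_2$, the left side is always $0$ and the right side is always $1$. Over $F_3$ there is the solution $(x,y)=(1,0)$. Over $F_4$ there is the solution $(0,\omega)$, where $\omega^2+\omega=1$.

Let $q\ge5$. The Weierstrass cubic (16) has one point at infinity, which is nonsingular. If the cubic is nonsingular over $F_q$, Hasse's bound [19] gives at least $(\sqrt q-1)^2>1$ points over $F_q$, so one of them is affine. If it is singular, its unique singular point is affine and is fixed by the Frobenius map, so it is defined over $F_q$.

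Thus (16) has a solution over $F_q$ exactly when $q\neq2$. The field $F_{2^N}$ embeds in the $N\times N$ binary matrices, so both linear solvability claims follow from Theorem 6(i).

Suppose that $x,y\in F_2(D)$ solve (16). If $x$ is constant, then $y$ is algebraic over $F_2$ and hence also constant, which we have excluded. Otherwise $F_2(x,y)$ is the function field of the cubic. In characteristic two the cubic is nonsingular, because the partial derivative in $y$ is $1$, so this field has genus one. But by Lüroth's theorem, every subfield of $F_2(D)$ other than $F_2$ is a rational function field and has genus zero. Hence there is no solution over $F_2(D)$.

With $C_2=6$, inequality (15) reads $\gamma+\eta_2(\epsilon)\ge1/448>0.00223$. Since $0.0007+\eta_2(10^{-4})<0.00218$, there is no $(10^{-4},0.0007)$-code. ∎

The next theorem covers both kinds of exception considered in [3]: whole characteristics and individual fields.

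**Theorem 8.** *Let $\mathcal P$ be a finite set of primes. Let $\mathcal Q$ be a set of prime powers containing every power of every prime outside $\mathcal P$. Then $\mathcal Q$ is the set of feasible orders of some sum-network if and only if, for every prime $p$,*

$$
p^a,p^b\in\mathcal Q\ \Longrightarrow\ p^{a+b}\in\mathcal Q.\tag{17}
$$

*When (17) holds, the network can be chosen to have nine sources and to be $k$-length vector linear solvable over $F_p$ whenever $p^k\in\mathcal Q$.*

*Proof:* As an additive group, $F_{p^{a+b}}$ is $F_{p^a}\times F_{p^b}$. Running two codes side by side at most adds their error probabilities. So (17) is necessary.

Assume (17). For $p\in\mathcal P$, the set $\Gamma_p=\{k\ge1:p^k\in\mathcal Q\}$ is closed under addition. Every such set of positive integers is finitely generated. Let $d_1,\dots,d_s$ be distinct generators, and let $g_p\in F_p[x]$ be a product of irreducible polynomials, one of each of these degrees. If $\Gamma_p$ is empty, put $g_p=1$.

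By the Chinese remainder theorem there is $g\in\mathbb Z[x]$ with $g\equiv g_p\pmod p$ for all $p\in\mathcal P$. Let $\mu$ be the product of the primes in $\mathcal P$, and apply Theorem 6 to

$$
(\mu x-1)\,g(x)=0.
$$

If $p\notin\mathcal P$, then $\mu^{-1}\mathrm{Id}$ is a solution over $F_p$ in every dimension.

If $p\in\mathcal P$, the equation becomes $g_p(x)=0$. For $k\in\Gamma_p$, a direct sum of companion matrices is a $k\times k$ solution over $F_p$. Conversely, a $k\times k$ solution over $F_p(D)$ makes $F_p(D)^k$ a module over $F_p(D)[x]/(g_p)$. The factors of $g_p$ remain irreducible over $F_p(D)$, so this ring is a product of fields of degrees $d_1,\dots,d_s$. Hence $k$ is a sum of these degrees, with repetition allowed, and $k\in\Gamma_p$. All the claims now follow from Theorem 6. ∎

For example, there is a sum-network for which $F_4$ and $F_{16}$ are feasible while $F_2$ and $F_8$ are not. With a common clock, block length two solves the same network over all four fields.

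## IV. Reversibility of networks

The reverse of a sum-network is obtained by turning every edge around and exchanging sources with terminals. Transposing the local coding matrices shows that a sum-network is $N$-length vector linear solvable over a field exactly when its reverse is [3], [4]. Reversal can fail for nonlinear block codes [4]. We show that it fails for feasibility even when both networks have linear solutions of block length two. The reason is that a terminal which hears every other non-terminal node becomes, after reversal, a source of timing for the whole network.

**Lemma 9.** *Suppose that some source of a sum-network has an edge to every non-source node. If the network is $N$-length vector linear solvable over $F_q$ for some $N$, then it has sliding-block codes over $F_q$ with arbitrarily small error probability.*

*Proof:* Let all sources send their sequences unchanged. Their coding matrices can be applied by the receiving nodes. Every non-source node then sees the sequence of the distinguished source, and can find its markers as defined in Lemma 1.

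For a marker $\tau$ and $0\le j<\ell'$, call the interval $[\tau+jN,\tau+(j+1)N)$ a *block* if there is no marker in $(\tau,\tau+(j+1)N)$. The blocks are disjoint, and all non-source nodes locate them by the same finite-window rule. These nodes run the linear solution on each block and send zero at all other times.

A time $n$ lies in a block whenever there is a marker in $(n-\ell'N,n]$ and none in $(n,n+N)$. The error probability is therefore at most

$$
Nq^{-\ell}+(1-q^{-\ell})^{\lfloor\ell'/\ell\rfloor},
$$

which can be made arbitrarily small. ∎

**Theorem 10.** *There is a sum-network such that both it and its reverse are scalar linear solvable over every finite field except $F_2$, and $F_2$ is feasible for the reverse but not for the network itself.*

*Proof:* Add to the network $\mathcal G$ of Theorem 7 a terminal $t_*$ with an edge from every non-terminal node. Since $t_*$ hears all the sources directly, linear solvability is unchanged. Every code for the new network restricts to a code for $\mathcal G$, so $F_2$ is not feasible.

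The reverse network has the same linear solvability. In particular, it is $2$-length vector linear solvable over $F_2$. Its source $t_*$ has an edge to every non-source node, so Lemma 9 shows that $F_2$ is feasible for it. ∎

## V. Discussion

The dependence on field order observed in [3] cannot survive unrestricted block coding. We have shown that it can survive nonlinearity, unlimited memory, small errors and slightly wider links, provided that the nodes have no common clock. For the networks of Theorem 6, feasibility is the same as solvability by a convolutional code. This equivalence does not hold for every sum-network, as the reverse network in Theorem 10 shows.

The constant in (15) is small, and we have not tried to optimize it or the number of sources. We do not know whether the lack of a common clock can force the link capacities of a block-solvable sum-network to grow by an unbounded factor. A description of the feasible sets with exceptions in infinitely many characteristics also remains open.
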